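# APPROXIMATING COMMON FIXED POINTS BY METRIC PROJECTIONS ON UNBOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method that projects onto closed convex hulls of approximate fixed points is known to converge on bounded closed convex subsets of uniformly convex and smooth Banach spaces. We ask on which unbounded sets it converges, assuming that a common fixed point exists. We prove that weak local compactness of the set is sufficient, and that it is also necessary in Hilbert spaces and in $\ell_p$, $1<p<\infty$. However, using the distortion theorem of Odell and Schlumprecht, we construct uniformly convex and uniformly smooth norms on $\ell_p$, arbitrarily close to the usual one, for which the method converges on every closed convex set.

*2020 Mathematics Subject Classification.* 47H09, 47H20, 47J26, 46B03.

*Key words and phrases.* Nonexpansive semigroup, hybrid method, approximate fixed point, unbounded set, distortion.

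---

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. For a nonexpansive mapping $T:C\to C$ and $\varepsilon\ge0$, put
$$F_\varepsilon(T)=\{z\in C:\|z-Tz\|\le\varepsilon\},\qquad F(T)=F_0(T).$$
In a Hilbert space, the hybrid method of Nakajo and Takahashi [14] finds the nearest fixed point whenever $F(T)\neq\emptyset$, whether or not $C$ is bounded. For uniformly convex and smooth spaces, Matsushita and Takahashi [10], following Xu [19], used closed convex hulls of the sets $F_\varepsilon(T)$. Atsushiba and Takahashi [2] extended their method to commutative semigroups. Both procedures have the form
$$\begin{aligned}
&x_1=x\in C,\\
&C_n=\overline{\rm co}\{z\in C:\|z-T_nz\|\le t_n\|x_n-T_nx_n\|\},\\
&D_n=\{z\in C:\langle x_n-z,J(x-x_n)\rangle\ge0\},\\
&x_{n+1}=P_{C_n\cap D_n}x,
\end{aligned}\tag{1}$$
where $0<t_n<1$, $t_n\to0$, $J$ is the duality mapping and $P$ denotes the metric projection. In [10], $T_n=T$. In [2], $T_n$ is a mean of the semigroup.

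Both convergence theorems assume that $C$ is bounded. Yet [2, Lemma 2.1] shows that (1) is well defined on every closed convex set containing a common fixed point, and the iterates are then bounded. It is therefore natural to ask on which unbounded sets the method converges. The difficulty is that a bounded iterate may be an average of very distant approximate fixed points. Intersecting $C$ with a ball avoids this, but changes the method and requires advance information about the location of a fixed point.

In this paper, we obtain the following answers for nonexpansive mappings and semigroups with a common fixed point.

- In a uniformly convex and smooth space, (1) converges strongly to the nearest common fixed point if $C$ is locally compact in the weak topology (Theorem 2.6).
- In Hilbert spaces and in $\ell_p$, $1<p<\infty$, no other set has this property. On any other $C$, and for any starting point, there is a mapping whose unique fixed point lies elsewhere and for which the iteration never moves (Theorem 3.1).
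- After an arbitrarily small change of the norm of $\ell_p$, which remains uniformly convex and uniformly smooth, (1) converges on **every** closed convex set (Theorem 4.4).

Thus this method works on all domains in certain spaces almost isometric to Hilbert space, although it does not in Hilbert space itself. We do not characterize all the spaces in which it works on all domains.

The closest earlier results that we know concern monotone operators. Let $A$ be maximal monotone in a Hilbert space and $T=(I+A^{-1})^{-1}$. Then the equality $\bigcap_{\varepsilon>0}\overline{\rm co}F_\varepsilon(T)=F(T)$ is Cesari's property (Q) for $A$ at $0$. It holds in Euclidean spaces (Löhne [9]) and when the domain of $A$ has interior points (Voisei; see [4]). An example of Borwein, Fitzpatrick and Girgensohn [3] shows that it can fail in $\ell_2$. This already yields a counterexample to convergence for $C=\ell_2$, and Section 3 borrows from [3] the use of slowly growing multiples of a weakly null sequence. For the different question of the existence of fixed points or approximate fixed points on unbounded sets, see Ray [16], Reich [17], and Japón and Laguna-Ricart [8]. Other rigidity phenomena for nonexpansive mappings under special norms appear in [20, 21].

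## 1. Preliminaries

We write $B_r$ for the closed ball of radius $r$ about $0$, $\overline A^{\,w}$ for the weak closure of $A$, and ${\rm cone}\{u_j\}$ for the set of finite nonnegative linear combinations of the $u_j$. The modulus of convexity is denoted by $\delta$. We use the theorems of Kaplansky, Milman and Bessaga–Pełczyński, and standard facts on uniform convexity and smoothness, as found in [6]. In particular, if $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.

The first lemma is due to Bruck [5]; it follows directly from [2, Lemma 1.1].

**Lemma 1.1.** *Let $C$ be a closed convex subset of a uniformly convex space. For all $r,\eta>0$ there is $\varepsilon>0$ such that $\overline{\rm co}(F_\varepsilon(T)\cap B_r)\subset F_\eta(T)$ for every nonexpansive $T:C\to C$.*

To treat [10] and [2] together, we use a form of a condition of Nakajo, Shimoji and Takahashi [13]. Let $\mathcal S$ be a nonempty family and $\{T_n\}$ a sequence of nonexpansive self-mappings of $C$. Let $F(\mathcal S)$ be the set of common fixed points of $\mathcal S$. We call $(\mathcal S,\{T_n\})$ *admissible* if

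(a) $\emptyset\ne F(\mathcal S)\subset F(T_n)$ for every $n$;

(b) for all $T\in\mathcal S$ and $r,\eta>0$ there is $m$ such that $F_{1/m}(T_n)\cap B_r\subset F_\eta(T)$ for all $n\ge m$.

For example, $\mathcal S=\{T\}$ and $T_n=T$ form an admissible pair if $F(T)\ne\emptyset$. Means of semigroups are treated in Section 5.

Suppose that $E$ is uniformly convex and smooth and that the pair is admissible. Then $F(\mathcal S)$ is closed and convex, and it is contained in $C_n\cap D_n$ for every $n$. As in [2, Lemma 2.1], this follows by induction from (a) and the variational inequality for the metric projection. Hence (1) is well defined and
$$\|x-x_n\|\le\|x-P_{F(\mathcal S)}x\|\quad\text{for all }n.\tag{2}$$

The next two lemmas are standard.

**Lemma 1.2.** *Let $U_1,U_2,\dots$ be subsets of the unit sphere of a reflexive space with $0\in\overline{U_m}^{\,w}$ for every $m$. Then there are $u_m\in U_m$ with $u_m\rightharpoonup0$.*

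*Proof.* By Kaplansky's theorem we may assume that each $U_m$ is countable. The sets then lie in a separable reflexive subspace, whose unit ball is weakly metrizable. □

We call $C$ *weakly locally compact* if it is locally compact in the relative weak topology.

**Lemma 1.3.** *A nonempty closed convex subset $C$ of a reflexive space is weakly locally compact if and only if it contains no sequence $\{y_j\}$ with $\|y_j\|\to\infty$ and $y_j/\|y_j\|\rightharpoonup0$.*

*Proof.* The sequential condition is translation invariant, so we may move any given point of $C$ to $0$. Suppose that $C\cap V\subset B_r$ for a weak neighborhood $V$ of $0$. A sequence as in the statement would give $(r+1)y_j/\|y_j\|\in C\cap V$ for large $j$, which is impossible.

Conversely, suppose that $0$ has no weakly compact neighborhood in $C$. Then $C\cap V$ is unbounded for each closed, convex and symmetric weak neighborhood $V$ of $0$. Hence $0$ is in the weak closure of $\{y/\|y\|:y\in C,\ \|y\|\ge m\}$ for every $m$, and Lemma 1.2 applies. □

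Thus bounded and finite-dimensional closed convex sets are weakly locally compact, and so is the cone $\{(s,y)\in\mathbb R\times E:s\ge\|y\|\}$ for reflexive $E$. The positive cone of $\ell_p$ is not, nor is $\{y\in\ell_p:\sup_n|y_n|\le1\}$.

Finally, we need the following theorem of Odell and Schlumprecht [15, Section 3]. The absolute values in it are essential for us; this form of the construction is also described in [11].

**Theorem 1.4.** *For each $\kappa>0$ there are subsets $\Sigma_1,\Sigma_2,\dots$ of the unit sphere of $\ell_2$, each at distance zero from every infinite-dimensional subspace, such that*
$$\sum_n|\xi_n|\,|\zeta_n|\le\kappa\quad\text{whenever }\xi\in\Sigma_i,\ \zeta\in\Sigma_j,\ i\ne j.$$

## 2. Strong convergence theorem

In this section, $E$ is uniformly convex and smooth. Up to Proposition 2.5 we assume that $0\in C$. We begin with three lemmas on a single mapping.

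**Lemma 2.1.** *For all $r,\eta>0$ there is $\varepsilon>0$ such that $[0,y]\cap B_r\subset F_\eta(T)$ whenever $T:C\to C$ is nonexpansive, $T0=0$ and $y\in F_\varepsilon(T)$.*

*Proof.* We may assume $\eta\le r$. Put $\varepsilon=\eta\,\delta(\eta/r)/2$. Let $v\in[0,y]$ and $\rho=\|v\|\le r$, and suppose that $\|v-Tv\|>\eta$. Since $\|Tv\|\le\rho$, we have $\rho>\eta/2$. Also,
$$\|y-Tv\|\le\varepsilon+\|y-v\|=\varepsilon+\|y\|-\rho.$$
So $f=Jy/\|y\|$ satisfies $f(v)=\rho$ and $f(Tv)\ge\rho-\varepsilon$. It follows that
$$\rho-\frac\varepsilon2\le\Big\|\frac{v+Tv}2\Big\|\le\rho\,(1-\delta(\eta/r)).$$
This gives $\varepsilon>\eta\,\delta(\eta/r)$, a contradiction. □

The next lemma shows that in Bruck's lemma it is enough to bound the points on average.

**Lemma 2.2.** *For all $M,\eta>0$ there is $\varepsilon>0$ with the following property. If $T:C\to C$ is nonexpansive, $T0=0$, and $z=\sum_i\lambda_iy_i$ is a convex combination of points of $F_\varepsilon(T)$ with $\sum_i\lambda_i\|y_i\|\le M$, then $z\in F_\eta(T)$.*

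*Proof.* Put $r=4M^2/\eta$. Choose $\varepsilon'$ by Lemma 1.1 for $(r,\eta/2)$, and then $\varepsilon$ by Lemma 2.1 for $(r,\varepsilon')$. Let $\alpha_i=\max\{1,\|y_i\|/r\}$ and $\alpha=\sum_i\lambda_i\alpha_i$. Then $1\le\alpha\le1+M/r$ and $y_i/\alpha_i\in F_{\varepsilon'}(T)\cap B_r$. Hence
$$\frac z\alpha=\sum_i\frac{\lambda_i\alpha_i}{\alpha}\cdot\frac{y_i}{\alpha_i}\in F_{\eta/2}(T).$$
Since $\|z-z/\alpha\|\le M^2/r=\eta/4$, we obtain $z\in F_\eta(T)$. □

**Lemma 2.3.** *If $T:C\to C$ is nonexpansive and $\mathbb Rv\subset F(T)$, then $y+sv\in C$ and $T(y+sv)=Ty+sv$ for all $y\in C$ and $s\in\mathbb R$.*

*Proof.* We may assume $\|v\|=1$. The first assertion holds because $C$ is closed and convex and contains $\mathbb Rv$. By smoothness, $\|sv-y\|-|s|\to\mp\langle y,Jv\rangle$ as $s\to\pm\infty$. Since $\|sv-Ty\|\le\|sv-y\|$, we get $\langle Ty,Jv\rangle=\langle y,Jv\rangle$ for all $y\in C$. Thus $d=T(y+sv)-Ty$ satisfies $\|d\|\le|s|$ and $\langle d,Jv\rangle=s$. Strict convexity gives $d=sv$. □

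Now let $(\mathcal S,\{T_n\})$ be admissible with $0\in F(\mathcal S)$. The directions of distant approximate fixed points form the decreasing sequence of sets
$$U_m=\{y/\|y\|:\ \|y\|\ge m,\ y\in F_{1/m}(T_n)\text{ for some }n\ge m\}.$$

**Lemma 2.4.** *For all $T\in\mathcal S$ and $r,\eta>0$ there is $m$ such that $[0,ru]\subset F_\eta(T)$ for every $u\in U_m$.*

*Proof.* Choose $m_0$ by (b), and then $\varepsilon$ by Lemma 2.1 for $(r,1/m_0)$. Any $m\ge\max\{m_0,r,1/\varepsilon\}$ will do. □

**Proposition 2.5.** *If $0\notin\overline{U_m}^{\,w}$ for some $m$, then the sequence (1) converges strongly to $P_{F(\mathcal S)}x$.*

*Proof.* Write $F=F(\mathcal S)$, and let $L$ be the closed subspace $\{v:\mathbb Rv\subset F\}$. Its unit sphere lies in every $U_m$, so $L$ is finite-dimensional. Let $Q$ be a bounded linear projection with kernel $L$, and put $W=Q(E)$. By (a) and Lemma 2.3,
$$Qy\in C\quad\text{and}\quad Qy-T_nQy=y-T_ny\qquad(y\in C,\ n\in\mathbb N).\tag{3}$$
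Define
$$K=\bigcap_m\overline{U_m\cap W}^{\,w},\qquad \Gamma=\{v\in W:sv\in F\text{ for all }s\ge0\}.$$
The set $K$ is weakly compact and does not contain $0$. The set $\Gamma$ is a closed convex cone, and $\Gamma\cap(-\Gamma)\subset L\cap W=\{0\}$.

We claim that $K\subset\Gamma$. Given $T\in\mathcal S$ and $s,\eta>0$, Lemmas 1.1 and 2.4 give $m$ with $\overline{\rm co}(sU_m)\subset F_\eta(T)$. Hence $sK\subset F_\eta(T)$ for every $\eta>0$, which proves the claim.

If $0$ belonged to $\overline{\rm co}K\subset\Gamma$, it would be an extreme point of this weakly compact set. Milman's theorem would then give $0\in K$. So there is $f\in E^*$ with $f>1$ on $K$; we take $f=0$ if $K$ is empty. By weak compactness, $f>1$ on $U_m\cap W$ for some $m$. Considering separately $\|y\|\ge m$ and $\|y\|<m$, we obtain
$$\|y\|\le f(y)+(1+\|f\|)m\qquad(y\in W\cap F_{1/m}(T_n),\ n\ge m).\tag{4}$$

Put $u=P_Fx$. By (2), $\{x_n\}$ is bounded, and
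$$\varepsilon_n:=t_n\|x_n-T_nx_n\|\le2t_n\|x_n-u\|\to0.$$
Since $x_{n+1}\in C_n$, there is a convex combination $z_n=\sum_i\lambda_{n,i}y_{n,i}$ of points of $F_{\varepsilon_n}(T_n)$ with $\|z_n-x_{n+1}\|\le1/n$. By (3), $Qy_{n,i}\in W\cap F_{\varepsilon_n}(T_n)$. For large $n$, (4) therefore gives
$$\sum_i\lambda_{n,i}\|Qy_{n,i}\|\le f(Qz_n)+(1+\|f\|)m,$$
and the right side is bounded in $n$. From Lemma 2.2 and (3) we get $\|z_n-T_nz_n\|\to0$, and hence $\|x_{n+1}-T_nx_{n+1}\|\to0$. By (b), $\|x_n-Tx_n\|\to0$ for each $T\in\mathcal S$.

Lemma 1.1 now shows that every weak cluster point of $\{x_n\}$ lies in $F$. By (2) and the weak lower semicontinuity of the norm, $x_n\rightharpoonup u$ and $\|x-x_n\|\to\|x-u\|$. Uniform convexity yields $x_n\to u$. □

**Theorem 2.6.** *Let $C$ be a weakly locally compact closed convex subset of a uniformly convex and smooth Banach space, and let $(\mathcal S,\{T_n\})$ be admissible on $C$. Then, for each $x\in C$, the sequence (1) converges strongly to $P_{F(\mathcal S)}x$.*

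*Proof.* Translate so that $0\in F(\mathcal S)$. By Lemmas 1.2 and 1.3, $0\notin\overline{U_m}^{\,w}$ for some $m$. Apply Proposition 2.5. □

## 3. Necessity of weak local compactness

In this section, $E=\ell_p(I)$, where $1<p<\infty$ and $I$ is any set. This includes all Hilbert spaces. We write $y1_A$ for the restriction of $y$ to $A\subset I$.

Let $X\subset E$ be finite-dimensional, let $\kappa>0$, and let $\{u_k\}$ be a weakly null sequence of unit vectors. Then, for all large $k$,
$$\|v+cu_k\|^p\le(1+\kappa)(\|v\|^p+|c|^p)\qquad(v\in X,\ c\in\mathbb R).\tag{5}$$
Indeed, given $\sigma>0$, take a finite $A$ with $\|v1_{I\setminus A}\|\le\sigma\|v\|$ on $X$. For large $k$ we have $\|u_k1_A\|\le\sigma$, and so $\|v+cu_k\|\le(1+2\sigma)(\|v\|^p+|c|^p)^{1/p}$.

**Theorem 3.1.** *Let $C$ be a closed convex subset of $\ell_p(I)$, $1<p<\infty$, which is not weakly locally compact, and let $a,x$ be distinct points of $C$. Then there is a nonexpansive $T:C\to C$ such that*
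$$F(T)=\{a\},\qquad Tx=a,\qquad x\in\overline{\rm co}F_\varepsilon(T)\ \text{ for every }\varepsilon>0.$$
*For $T_n=T$, and also for $T_n=\frac1n\sum_{i=1}^nT^i$, the sequence (1) is constantly equal to $x$, whatever the positive numbers $t_n$ are.*

*Proof.* We may assume $a=0$ and $\|x\|=1$. By Lemma 1.3 there are $w_j\in C$ with $\|w_j-x\|\to\infty$ and
$$u_j:=\frac{w_j-x}{\|w_j-x\|}\rightharpoonup0.$$
Put $R_j=\log(j+2)$ and $1+\kappa_j=(1+R_j^{-p})/(1+R_{j+1}^{-p})$. We pass to a subsequence of $\{w_j\}$ and choose disjoint finite sets $I_j\subset I$ such that:

(i) $\gamma_j:=R_j/\|w_j-x\|\le2^{-j}$;

(ii) (5) holds for $u_j$, with $\kappa=\kappa_j$ and $X={\rm span}\{x,u_1,\dots,u_{j-1}\}$;

(iii) $R_j\|u_j1_{I\setminus I_j}\|$, $\|x1_{I_j}\|$ and $R_i\|u_i1_{I_j}\|$ for $i<j$ are all at most $2^{-j}$.

At step $j$, first take a finite $A\supset\bigcup_{i<j}I_i$ outside which $x$ and the $R_iu_i$, $i<j$, have norm at most $2^{-j}$. Then choose $u_j$ so far out that (i) and (ii) hold and $R_j\|u_j1_A\|\le2^{-j-1}$. Finally, choose a sufficiently large finite $I_j\subset I\setminus A$.

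Since $\prod_{i\ge j}(1+\kappa_i)=1+R_j^{-p}\le2$, iterating (ii) gives
$$\Big\|c_0x+\sum_{j\ge1}c_ju_j\Big\|^p\le2|c_0|^p+\sum_{j\ge1}(1+R_j^{-p})|c_j|^p.\tag{6}$$
Let $f_j$ be a functional of norm one, supported on $I_j$, with $f_j(u_j)=\|u_j1_{I_j}\|$. Then $\sum_j|f_j(y)|^p\le\|y\|^p$. The points $y_j=x+R_ju_j$ lie in $C$, and (iii) gives
$$|f_j(x)|\le2^{-j},\qquad|f_j(y_i)|\le2^{1-j}\ \ (i\ne j),\qquad f_j(y_j)\ge R_j-2^{1-j}.\tag{7}$$

Put $\theta_j=(1+4R_j^{-p})^{-1/p}$, and define
$$\tau_j(y)=\min\Big\{1,\ \max\Big\{0,\ \frac{\theta_j(f_j(y)-2^{1-j})}{R_j}\Big\}\Big\},\qquad\tau(y)=\sup_j\tau_j(y),$$
$$Ty=\tau(y)\,x+\sum_j\tau_j(y)R_ju_j.$$
The series converges by (6), because $R_j\tau_j(y)\le|f_j(y)|$. Its partial sums, with the first term included, are
$$\Big(\tau(y)-\sum_{j\le k}\gamma_j\tau_j(y)\Big)x+\sum_{j\le k}\gamma_j\tau_j(y)w_j.$$
By (i), the coefficients are nonnegative, and their sum is $\tau(y)\le1$. As $0\in C$, it follows that $Ty\in C$.

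For $y,y'\in C$, put $d_j=R_j|\tau_j(y)-\tau_j(y')|$. Then $d_j\le\theta_j|f_j(y-y')|$ and $|\tau(y)-\tau(y')|^p\le\sum_jR_j^{-p}d_j^p$. By (6),
$$\|Ty-Ty'\|^p\le\sum_j(1+3R_j^{-p})d_j^p\le\sum_j\frac{1+3R_j^{-p}}{1+4R_j^{-p}}\,|f_j(y-y')|^p.$$
Thus $\|Ty-Ty'\|<\|y-y'\|$ for $y\ne y'$. Since $T0=0$, we have $F(T)=\{0\}$.

By (7), $Tx=0$ and $Ty_j=\tau_j(y_j)y_j$, with $1-\tau_j(y_j)\le4R_j^{-p}+2^{2-j}/R_j$. Since $\|y_j\|\le2R_j$,
$$\|y_j-Ty_j\|\le8R_j^{1-p}+2^{3-j}\to0.$$
On the other hand, (6) gives
$$\Big\|x-\frac1m\sum_{j=m+1}^{2m}y_j\Big\|^p\le2m^{1-p}R_{2m}^p\to0.$$
Hence $x\in\overline{\rm co}F_\varepsilon(T)$ for every $\varepsilon>0$.

For both choices of $T_n$ we have $T_nx=0$ and $F_{\varepsilon/n}(T)\subset F_\varepsilon(T_n)$. So $x_n=x$ implies $x\in C_n$ and $D_n=C$, and therefore $x_{n+1}=x$. □

## 4. Norms for which every domain is allowed

We say that a smooth Banach space has *property* (P) if for each $w\ne0$ there is $c>0$ such that, for every weakly null sequence $\{u_j\}$ of unit vectors,
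$$\langle w,Jv\rangle\ge c\quad\text{for some unit vector }v\in{\rm cone}\{u_j\}.$$
We first show that this property rules out the behavior found in Section 3.

**Lemma 4.1.** *Let $E$ be uniformly convex and uniformly smooth, with property (P). Let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive. Suppose that $\{u_j\}$ is a weakly null sequence of unit vectors such that, for all $r,\eta>0$, we have $[0,ru_j]\subset F_\eta(T)$ for all large $j$. Then $T$ is the identity.*

*Proof.* Put $\eta_1=1$. Using Lemma 1.1, choose $0<\eta_{j+1}\le\eta_j/2$ with
$${\rm co}\big(F_{\eta_{j+1}}(T)\cap B_{2^{j+3}}\big)\subset F_{\eta_j}(T).$$
Passing to a subsequence, we may assume that $\{u_j\}$ is basic with basis constant at most $2$, and that $[0,2^{j+3}u_j]\subset F_{\eta_{j+1}}(T)$. We claim that
$$2^mv\in F_{\eta_m}(T)\quad\text{for every unit vector }v\in{\rm cone}\{u_j:j\ge m\}.\tag{8}$$
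Write $v=\sum_{i\ge m}c_iu_i$ and $v^{(j)}=\sum_{i\ge j}c_iu_i$. Then $0\le c_j\le4$ and $\|v^{(j)}\|\le3$. For large $j$, $2^jv^{(j)}=0\in F_{\eta_j}(T)$. If $2^{j+1}v^{(j+1)}\in F_{\eta_{j+1}}(T)$, then
$$2^jv^{(j)}=\tfrac12\big(2^{j+1}c_ju_j\big)+\tfrac12\big(2^{j+1}v^{(j+1)}\big)$$
is the midpoint of two points of $F_{\eta_{j+1}}(T)\cap B_{2^{j+3}}$. Hence it lies in $F_{\eta_j}(T)$. Downward induction proves (8).

Suppose that $w=y-Ty\ne0$ for some $y\in C$. By (P), there are $c>0$ and unit vectors $v_m\in{\rm cone}\{u_j:j\ge m\}$ with $\langle w,Jv_m\rangle\ge c$. For large $m$, put $v_m'=(2^mv_m-y)/\|2^mv_m-y\|$. By (8),
$$\|2^mv_m-y\|+\langle w,Jv_m'\rangle=\langle2^mv_m-Ty,Jv_m'\rangle\le\|2^mv_m-Ty\|\le\eta_m+\|2^mv_m-y\|.$$
Thus $\langle w,Jv_m'\rangle\le\eta_m\to0$. But $\|v_m'-v_m\|\to0$, so $\|Jv_m'-Jv_m\|\to0$ by uniform smoothness. This is a contradiction. □

It remains to construct norms with property (P). Let $\|\cdot\|_p$ and $J_p$ be the usual norm and duality mapping of $\ell_p$. A *block sequence* is a sequence of nonzero finitely supported vectors with successive supports.

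**Lemma 4.2.** *For each $\kappa>0$ there are relatively open subsets $A_1,A_2,\dots$ of the unit sphere of $\ell_p$ such that each $A_i$ meets the cone of every block sequence, and $|\langle a,J_pb\rangle|\le\kappa$ whenever $a\in A_i$, $b\in A_j$ and $i\ne j$.*

*Proof.* Take the sets $\Sigma_i$ of Theorem 1.4 for a constant $\kappa'$. The mapping $\varphi(a)=(|a_n|^{p/2})_n$ is continuous from the unit sphere of $\ell_p$ into that of $\ell_2$. Let $A_i$ consist of the unit vectors $a$ such that $\|\varphi(a)-|\xi|\,\|_2<\kappa'$ for some $\xi\in\Sigma_i$, where $|\xi|=(|\xi_n|)_n$. This set is relatively open.

If $\{b_j\}$ is a normalized block sequence, some finite combination $\sum c_j\varphi(b_j)$ of norm one is at distance less than $\kappa'$ from $\Sigma_i$. Then $a=\sum|c_j|^{2/p}b_j$ is a unit vector with $\varphi(a)=|\sum c_j\varphi(b_j)|$. Hence $a\in A_i\cap{\rm cone}\{b_j\}$.

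For $a\in A_i$, $b\in A_j$ and $i\ne j$, we have $\sum_n|a_nb_n|^{p/2}\le3\kappa'$. Write $|a_n||b_n|^{p-1}$ as $|a_nb_n|\,|b_n|^{p-2}$ if $p\ge2$, and as $|a_nb_n|^{p-1}|a_n|^{2-p}$ if $p<2$. Hölder's inequality gives
$$|\langle a,J_pb\rangle|\le(3\kappa')^{2\min\{1,p-1\}/p},$$
which is at most $\kappa$ for small $\kappa'$. □

These sets do not distinguish $a$ from $-a$, whereas (P) requires a definite sign. We introduce the sign by letting one vector select the set from which a second is taken. This coding device comes from Maurey and Rosenthal [12] and Gowers and Maurey [7].

**Proposition 4.3.** *Let $1<p<\infty$ and $0<\beta\le1$. There is a uniformly convex and uniformly smooth norm $\|\cdot\|$ on $\ell_p$ with property (P) such that $\|\cdot\|_p\le\|\cdot\|\le\sqrt{1+9\beta}\,\|\cdot\|_p$.*

*Proof.* *Step 1: a seminorm.* Let $\Delta$ be the countable set of normalized nonzero finitely supported vectors with rational coordinates. Let $Z_k$ be the subspace of vectors whose first $k$ coordinates vanish, and let $\{h_k\}$ be dense in the unit sphere of $\ell_p^*$. Take the sets of Lemma 4.2 for $\kappa=1/100$, and reindex them as $A_{k,d}$, where $(k,d)\in\mathbb N\times(\Delta\cup\{0\})$.

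Call $(d,a)$ a *$k$-pair* if
$$d\in\Delta\cap Z_k\cap A_{k,0}\quad\text{and}\quad a\in Z_k\cap A_{k,d}.$$
As $(d,a)$ runs over the $k$-pairs, put
$$G_k=\{d+a\},\qquad\Phi_k=\{J_pd+J_pa+\tfrac1{20}h_k\}.$$
Define $N(y)=\sup\{|f(y)|:f\in\bigcup_k\Phi_k\}$. This is a seminorm with $N\le3\|\cdot\|_p$.

Let $(d,a)$ be a $k$-pair and $(d',a')$ an $l$-pair, and put $s=\langle d+a,J_pd'+J_pa'\rangle$. Lemma 4.2 gives the following estimates.

- If $l\ne k$, then $|s|\le4\kappa$.
- If $l=k$ and $d'=d$, then $s\ge-2\kappa$. If also $a'=a$, then $s\ge2-2\kappa$.
- If $l=k$ and $d'\ne d$, then $a$ and $a'$ lie in sets with different indices, so $s\ge-1-3\kappa$.

Hence, at any $g\in G_k$, some element of $\Phi_k$ takes a value at least $1.88$. All elements of $-\Phi_k$, and of $\pm\Phi_l$ for $l\neq k$, take values at most $1.13$. All these functionals have norm at most $3$. Therefore
$$N(y)=\sup_{f\in\Phi_k}f(y)>1\qquad\text{if }g\in G_k\text{ and }\|y-g\|_p\le\tfrac1{10}.\tag{9}$$

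*Step 2: the norm.* Define
$$M(x)=\min_y\{N(y)^2+10^6\|x-y\|_p^2\},\qquad\|x\|^2=\|x\|_p^2+\beta M(x).$$
By reflexivity the minimum is attained, say at $y_x$. The function $M$ is convex, even and homogeneous of degree two, and $0\le M\le9\|\cdot\|_p^2$. So $\|\cdot\|$ is a norm with the stated bounds, and
$$\|x-y_x\|_p\le0.003\,\|x\|_p.\tag{10}$$
The norm is uniformly convex, since $\|\cdot\|_p^2$ is uniformly convex on bounded sets and $M$ is convex. With $e=x-y_x$, we also have
$$0\le M(x+h)+M(x-h)-2M(x)\le10^6\big(\|e+h\|_p^2+\|e-h\|_p^2-2\|e\|_p^2\big).$$
The right side is $o(\|h\|_p)$ uniformly for $x$ in bounded sets. Thus $M$ is Fréchet differentiable, the new norm is uniformly smooth, and its duality mapping is
$$J=J_p+\tfrac\beta2M'.$$

*Step 3: the duality mapping near $G_k$.* Let $\|w\|_p=1$. Choose $k$ such that $h_k(w)\ge3/4$ and the restriction of $w$ to the coordinates beyond $k$ has norm at most $\beta/200$. Since $J_p$ preserves supports,
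$$f(w)\ge\tfrac3{80}-\tfrac1{100}\ge\tfrac1{40}\quad(f\in\Phi_k),\qquad|\langle w,J_pg\rangle|\le\tfrac\beta{100}\quad(g\in G_k).$$
By uniform continuity of $J_p$, there is $\sigma\in(0,1/20]$ such that $|\langle w,J_px\rangle|\le\beta/80$ whenever $\|x-g\|_p\le\sigma$ for some $g\in G_k$.

For such $x$ and $g$ we have $\|x\|_p\le3$, and (10) gives $\|y_x-g\|_p<1/10$. By (9), $N(y_x-sw)\le N(y_x)-s/40$ for small $s>0$. Using $y_x-sw$ in the definition of $M(x-sw)$, we get
$$M(x-sw)\le M(x)-N(y_x)^2+\big(N(y_x)-s/40\big)^2.$$
Hence $\langle w,M'(x)\rangle\ge N(y_x)/20\ge1/20$, and so $\langle w,Jx\rangle\ge\beta/80$. In particular $x\ne0$. Since $\|x\|\le10$,
$$\langle w,J(x/\|x\|)\rangle\ge\beta/800.\tag{11}$$

*Step 4: property (P).* Let $\{u_j\}$ be a weakly null sequence of unit vectors. Rescaling does not change its cone, so we may assume $\|u_j\|_p=1$. After passing to a subsequence, there is a $\|\cdot\|_p$-normalized block sequence $\{b_j\}$ in $Z_k$ with $\sum_j\|u_j-b_j\|_p\le\sigma/3$. Every $\|\cdot\|_p$-unit vector of ${\rm cone}\{b_j\}$ has coefficients in $[0,1]$, so it is within $\sigma/3$ of a point of ${\rm cone}\{u_j\}$.

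Choose $a_0\in A_{k,0}\cap{\rm cone}\{b_j\}$. As $A_{k,0}$ is open, there is $d\in\Delta\cap Z_k\cap A_{k,0}$ with $\|d-a_0\|_p\le\sigma/3$. Next choose $a\in A_{k,d}\cap{\rm cone}\{b_j\}$. Then $d+a\in G_k$ is within $\sigma$ of some $x\in{\rm cone}\{u_j\}$, and (11) proves (P). □

**Theorem 4.4.** *Let $E$ be a uniformly convex and uniformly smooth Banach space with property (P). Then, for every nonempty closed convex $C\subset E$, every admissible pair $(\mathcal S,\{T_n\})$ on $C$ and every $x\in C$, the sequence (1) converges strongly to $P_{F(\mathcal S)}x$.*

*In particular, for $1<p<\infty$ and $\varepsilon>0$, this holds for $E=(\ell_p,\|\cdot\|)$ with a suitable norm satisfying $\|\cdot\|_p\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_p$. Nonexpansiveness, $J$ and the metric projections refer to this norm.*

*Proof.* Translate so that $0\in F(\mathcal S)$. If $0\notin\overline{U_m}^{\,w}$ for some $m$, apply Proposition 2.5. Otherwise, Lemma 1.2 gives a weakly null sequence $u_m\in U_m$. By Lemmas 2.4 and 4.1, every $T\in\mathcal S$ is the identity. Then $x\in F(\mathcal S)$, and (2) gives $x_n=x$ for all $n$. The last assertion follows from Proposition 4.3. □

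## 5. Applications

We now return to the setting of [2]. Let $S$ be a commutative semigroup, and let $\mathcal S=\{T(t):t\in S\}$ be a nonexpansive semigroup on $C$ with $F(\mathcal S)\neq\emptyset$. Let $X$ be a space of bounded functions on $S$ that contains the constants and all functions $t\mapsto\langle T(t)y,y^*\rangle$. Assume that $X$ is invariant under the translations $(\ell_sg)(t)=g(st)$. For a mean $\mu$ on $X$, the formula
$$\langle T_\mu y,y^*\rangle=\mu_t\langle T(t)y,y^*\rangle$$
defines a nonexpansive self-mapping $T_\mu$ of $C$ that fixes every point of $F(\mathcal S)$.

**Theorem 5.1.** *Let $C$ be a closed convex subset of a uniformly convex and smooth Banach space $E$. Assume either that $C$ is weakly locally compact, or that $E$ is uniformly smooth and has property (P). Let $\mathcal S$ and $X$ be as above, and let $\{\mu_n\}$ be means on $X$ with $\|\mu_n-\ell_s^*\mu_n\|\to0$ for each $s\in S$. Then (1), with $T_n=T_{\mu_n}$, converges strongly to $P_{F(\mathcal S)}x$.*

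*Proof.* By [1, 18] (see [2, Lemma 1.2], where $C$ need not be bounded), $\|T_{\mu_n}z-T(t)T_{\mu_n}z\|\to0$ uniformly on bounded subsets of $C$ for each $t\in S$. Since
$$\|z-T(t)z\|\le2\|z-T_{\mu_n}z\|+\|T_{\mu_n}z-T(t)T_{\mu_n}z\|,$$
the pair $(\mathcal S,\{T_{\mu_n}\})$ is admissible. Apply Theorem 2.6 or Theorem 4.4. □

For Cesàro means we obtain the exact range of validity of [2, Theorem 3.1] in $\ell_p$ and in Hilbert spaces.

**Theorem 5.2.** *For a nonempty closed convex subset $C$ of $\ell_p(I)$, $1<p<\infty$, with the usual norm, the following are equivalent.*

(i) *$C$ is weakly locally compact.*

(ii) *For every nonexpansive $T:C\to C$ with a fixed point and every $x\in C$, the sequence (1) with $T_n=\frac1n\sum_{i=1}^nT^i$ converges strongly to $P_{F(T)}x$.*

(iii) *The same holds with $T_n=T$.*

(iv) *$\bigcap_{\varepsilon>0}\overline{\rm co}F_\varepsilon(T)=F(T)$ for every nonexpansive $T:C\to C$ with a fixed point.*

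*Proof.* Theorems 5.1 and 2.6 show that (i) implies (ii) and (iii). If $x\notin F(T)$ lies in the intersection in (iv), then (1) with $T_n=T$ is constantly $x$. So (iii) implies (iv). If (i) fails, Theorem 3.1 shows that (ii) and (iv) both fail. □

Our last result shows that, under the norms of Proposition 4.3, approximate fixed points behave as they do in Euclidean spaces. By Theorem 3.1, both of its conclusions fail for the usual norm of $\ell_p$.

**Theorem 5.3.** *Let $C$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space with property (P), and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Then*
$$\bigcap_{\varepsilon>0}\overline{\rm co}F_\varepsilon(T)=F(T).$$
*If $F(T)$ is bounded, then $F_\varepsilon(T)$ is bounded for some $\varepsilon>0$.*

*Proof.* The equality follows from Theorem 4.4, by the argument for (iii) $\Rightarrow$ (iv) above. For the second assertion we may assume that $T0=0$ and that $T$ is not the identity. Take $T_n=T$. The proof of Theorem 4.4 shows that $0\notin\overline{U_m}^{\,w}$ for some $m$. Since $F(T)$ is bounded, we have $L=\Gamma=\{0\}$ and $W=E$ in the proof of Proposition 2.5. Hence $K=\emptyset$. By weak compactness, $U_m=\emptyset$ for some $m$, and so $F_{1/m}(T)\subset B_m$. □
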